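# Eigenvalue regions determine the worst-case rate of block preconditioned GMRES on spectral equivalence classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block preconditioners for saddle point problems are usually analyzed by enclosing the eigenvalues of the preconditioned matrix, although the eigenvalues of a nonnormal matrix do not control GMRES. We show that such an enclosure does control GMRES when it holds for a whole class of problems. The preconditioned matrix may be any fixed expression in the blocks formed by sums, products, transposes and inverses. The class consists of all problems, of all sizes, that satisfy given linear matrix inequalities and bounds on nested Schur complements, and its blocks must be uniformly bounded. Let $\Omega$ be the set of eigenvalues occurring in the class. If $\Omega$ is infinite, the worst-case residual at step $k$ equals the value of the polynomial min–max problem on $\Omega$, up to a factor polynomial in $k$ and independent of the dimension. If $\Omega$ is finite and omits zero, GMRES terminates in a bounded number of steps. For rational constants, dimension-independent convergence is therefore decidable. As an application we obtain a sharp scaling condition for the inexact indefinite (constraint) preconditioner. Both the principle and decidability fail for classes defined by arbitrary polynomial relations. Arithmetic is exact, and residuals are measured in the norm in which the blocks are bounded.

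**1. Introduction.** Our starting point is the saddle point system

$$Mt=b,\qquad M=\begin{bmatrix}A&B\\B^T&-C\end{bmatrix},\tag{1.1}$$

with $A\in\mathbb R^{n\times n}$ symmetric positive definite and $C\in\mathbb R^{m\times m}$ symmetric positive semidefinite. Many efficient preconditioners for (1.1), and for its nonsymmetric and multi-block relatives, are assembled from the blocks and are not positive definite [2]. An example is

$$P=\begin{bmatrix}A_0&B\\B^T&B^TA_0^{-1}B-S_0\end{bmatrix},\tag{1.2}$$

where the symmetric positive definite matrices $A_0$ and $S_0$ approximate $A$ and $B^TA_0^{-1}B+C$; cf. [23]. The matrix $MP^{-1}$ is then nonnormal and often defective.

Rozložník and Simoncini [25] studied the case $C=0$, $A_0=I$, $S_0=B^TB$. One of their aims was to show that the eigenvalues govern GMRES in spite of the Jordan blocks, with a constant independent of the dimension. They reduced the question to the matrix $G=A(I-\Pi)+\Pi$, where $\Pi$ projects orthogonally onto the range of $B$, and estimated the condition number of its eigenvectors. Contrary to what [25, Proposition 6.2] suggests, this last step cannot be made uniform. For $B=[0;1]$ and

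$$A=\begin{bmatrix}1+\eta&1/2\\1/2&1\end{bmatrix}\quad\text{one has}\quad G=\begin{bmatrix}1+\eta&0\\1/2&1\end{bmatrix},$$

and the two eigenvectors of $G$ enclose an angle $O(\eta)$.

For inexact blocks, an extensive literature encloses the eigenvalues under spectral equivalence hypotheses; see for instance [4, 21, 23, 27]. Since any nonincreasing GMRES convergence curve is compatible with any nonzero eigenvalues [11], these enclosures are generally regarded as indications only. Convergence proofs have required a separate argument for each preconditioner: a nonstandard inner product [5, 12], a field of values estimate [15, 18], a spectral set [7], or a specially constructed norm [22]. Such arguments typically restrict the scaling or the accuracy of the blocks.

We show that, as far as the rate is concerned, no separate argument is needed. Let the preconditioned matrix be any fixed rational expression in the blocks. Let the blocks range over a bounded class described by linear matrix inequalities and by bounds on nested Schur complements, on which this expression is defined. Denote by $\Omega$ the set of all eigenvalues that occur, and by $w_k$ the worst relative GMRES residual at step $k$. Our main result, Theorem 4.3, states that for infinite $\Omega$

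$$E_k(\Omega)\le w_k\le c\,k^{\nu}E_k(\Omega),\qquad E_k(\Omega)=\min_{\phi\in\mathbb P_k,\ \phi(0)=1}\ \max_{\lambda\in\Omega}|\phi(\lambda)|,\tag{1.3}$$

with $c$ and $\nu$ independent of $k$ and of the dimension. Thus every eigenvalue enclosure for such a class is a convergence bound, and an exact enclosure gives the exact worst-case rate. This is consistent with [11]: one member of the class may converge much more slowly than its own eigenvalues suggest, but then other members have eigenvalues that reveal it.

The reason is that every pseudoeigenvalue of a large member is a pseudoeigenvalue of a member of bounded size. The closest earlier results are of two kinds. The quadratic and block numerical ranges [17, 29] bound the resolvent of a block matrix through compressions to one vector per block; Krylov methods based on them are developed in [9]. Those compressions do not in general respect products, inverses or inf-sup conditions. In noncommutative function theory, compression to the vectors that occur in a computation is used to test positivity on convex domains [13], and the spectrum of a rational multiplier of Fock space is determined by finite matrices [14]. We combine these two ideas with enrichment by supremizers, a device from reduced basis methods [26]. The passage from resolvents to polynomials uses classical tools [20, 28].

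The paper is arranged as follows. Section 2 defines the preconditioners and the classes, and section 3 contains the reduction to bounded size. In section 4 we prove (1.3). Short-term recurrences and decidability are treated in section 5. In section 6 we return to (1.2) and find the exact scaling condition for dimension-independent convergence. Section 7 examines the limits of the theory, and section 8 concludes.

Throughout, arithmetic is exact and $\|\cdot\|$ is the 2-norm. We write $S\succeq0$ if $S$ is symmetric positive semidefinite, and $\|\phi\|_\Sigma=\max_\Sigma|\phi|$. The set $\mathbb P_k$ consists of the real polynomials of degree at most $k$. Compact sets $\Sigma\subset\mathbb C$ are taken symmetric about the real axis.

**2. Block preconditioning.** The matrices $A_0$ and $S_0$ in (1.2) may be of any origin, multigrid for example. They are removed by scaling $M$ and $P$ on both sides with $D^{-1/2}$, where $D=\operatorname{diag}(A_0,S_0)$. This is a similarity transformation of $MP^{-1}$, and the 2-norm of a scaled residual is the $D^{-1}$-norm of the original one. After scaling, the preconditioned matrix and the usual hypotheses read

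$$T=\begin{bmatrix}A&B\\B^T&-C\end{bmatrix}\begin{bmatrix}I&B\\B^T&B^TB-I\end{bmatrix}^{-1},\tag{2.1}$$

$$\alpha I\preceq A\preceq\beta I,\qquad C\succeq0,\qquad\gamma I\preceq B^TB+C\preceq\Gamma I.\tag{2.2}$$

We now describe the general setting of which this is an instance.

We fix a number $s$ of spaces, a number $p$ of blocks, and indices $a_i,b_i\in\{1,\dots,s\}$. A *problem* is a tuple $X=(X_1,\dots,X_p)$ of real matrices $X_i\in\mathbb R^{n_{a_i}\times n_{b_i}}$, with arbitrary dimensions $n_1,\dots,n_s\ge1$. A *block space* is a product of spaces $\mathbb R^{n_j}$, repetitions being allowed.

An *affine formula* is a block matrix, acting between block spaces, whose entries are fixed real linear combinations of the $X_i$, the $X_i^T$ and identity matrices. A *block formula* is obtained from affine formulas by finitely many sums, products and inverses. The operands must fit for all choices of the dimensions, and only maps of a block space into itself are inverted. A block formula is *defined* at $X$ if all its inverses exist there.

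Block diagonal, triangular and factorized preconditioners lead to block formulas, on whichever side they are applied. So do splitting preconditioners, products of preconditioners, and any fixed number of stationary inner iterations.

We admit hypotheses of two types.

(H1) $L(X)\succeq0$, where $L$ is an affine formula.

(H2) $L_0(X)+L_1(X)^TF(X)L_1(X)\succeq0$ on $\mathbb R^{n_j}$. Here $L_0$ and $L_1$ are affine, and $F$ is a block formula that involves only the spaces $\mathbb R^{n_1},\dots,\mathbb R^{n_{j-1}}$. We call $j$ the *level* of the hypothesis. We require that $F$ be defined whenever all hypotheses (H1) and all hypotheses (H2) of lower level hold.

DEFINITION 2.1. *A* standard class *$\mathcal C$ is the set of all problems, of all dimensions, that satisfy a given finite list of hypotheses (H1) and (H2), provided that this set is nonempty and the norms $\|X_i\|$ are bounded on it.*

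Type (H1) includes spectral equivalence, norm bounds, and bounds on the symmetric part of a nonsymmetric block. It also includes linear equations such as $A=A^T$, because $L=0$ is equivalent to $\left[\begin{smallmatrix}0&L\\L^T&0\end{smallmatrix}\right]\succeq0$. Definiteness of $A$ on the null space of $B^T$ is of this type after an orthogonal change of basis that brings a full rank $B$ to the form $[0;B_2]$ with $B_2$ symmetric positive definite.

No sign is imposed on $F$, so type (H2) includes both upper bounds and inf-sup conditions. In particular, (2.2) defines a standard class. Type (H2) also covers positive two-sided bounds on the nested Schur complements $S_1=A$, $S_{j+1}=C_{j+1}+B_j^TS_j^{-1}B_j$ of a multiple saddle point problem.

The value of a block formula at a direct sum of problems is, up to a permutation, the direct sum of its values. Hence standard classes are closed under direct sums.

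In sections 3–5, $\mathcal C$ is a standard class and $T$ is a block formula that maps a block space into itself and is defined on all of $\mathcal C$. We put

$$\Omega=\{\lambda\in\mathbb C:\ \lambda\text{ is an eigenvalue of }T(X)\text{ for some }X\in\mathcal C\}.$$

The *size* of $X$ is the larger of $n_1+\dots+n_s$ and the order of $T(X)$. The members of size at most $N$ form the set $\mathcal C_N$.

**3. Reduction to problems of bounded size.** Let $U=(U_1,\dots,U_s)$ consist of nonzero subspaces $U_j\subset\mathbb R^{n_j}$ with orthonormal bases $Q_j$. The *compression* of $X$ to $U$ is the problem $\hat X$ with blocks $\hat X_i=Q_{a_i}^TX_iQ_{b_i}$. On any block space, $Q$ denotes the corresponding block diagonal matrix of the $Q_j$. For an affine formula,

$$L(\hat X)=Q^TL(X)Q.\tag{3.1}$$

A complex vector $v$ *lies in* $U$ if the real and imaginary parts of its components belong to the respective $U_j$. In that case $QQ^Tv=v$ and $\|Q^Tv\|=\|v\|$.

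Relation (3.1) fails for products and inverses, but it can be recovered on a given vector.

LEMMA 3.1. *Let $F$ be a block formula with $\ell$ occurrences of affine formulas, defined at $X$, and let $v$ be a complex vector. There is a set $\mathcal W(F,v)$ of at most $2\ell$ vectors, in block spaces occurring in $F$, with the following property. If $\mathcal W(F,v)$ lies in $U$, then $v$ and $F(X)v$ lie in $U$, and*

$$F(\hat X)Q^Tv=Q^TF(X)v\tag{3.2}$$

*provided that $F$ is defined at $\hat X$.*

*Proof.* We use induction on the construction of $F$. For affine $F$ take $\{v,F(X)v\}$ and use (3.1). For $F=F_1+F_2$ take $\mathcal W(F_1,v)\cup\mathcal W(F_2,v)$. For $F=F_1F_2$ take $\mathcal W(F_2,v)\cup\mathcal W(F_1,F_2(X)v)$ and apply (3.2) twice.

For $F=F_1^{-1}$ put $u=F(X)v$ and take $\mathcal W(F_1,u)$. Then $u$ and $v=F_1(X)u$ lie in $U$, and $F_1(\hat X)Q^Tu=Q^Tv$. Since $F_1(\hat X)$ is invertible, (3.2) follows. □

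A compression may violate an inf-sup condition and so leave the class. We next show that a bounded enlargement of the subspaces repairs this.

LEMMA 3.2. *For every $d$ there is a $d'$ with the following property. For any $X\in\mathcal C$, any subspaces of total dimension at most $d$ can be enlarged to subspaces $U_j$ of total dimension at most $d'$ such that $\hat X\in\mathcal C$.*

*Proof.* First add one vector to each subspace that is zero. Then treat the levels $j=s,s-1,\dots,2$ in this order. For each hypothesis $S=L_0+L_1^TFL_1\succeq0$ of level $j$, and each vector $u$ in a basis of the current $U_j$, enlarge the subspaces so that $\mathcal W(F,L_1(X)u)$ lies in $U$.

Only $U_1,\dots,U_{j-1}$ change in this step, so $U_j$ has its final value when level $j$ is treated. Each step multiplies the total dimension by at most a constant determined by the hypotheses. This gives $d'$.

The hypotheses (H1) hold for $\hat X$ by (3.1). We verify (H2) by induction on increasing level. If the hypotheses of level below $j$ hold for $\hat X$, then $F$ is defined at $\hat X$. For a basis vector $u$ of $U_j$, (3.1) and Lemma 3.1 give

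$$F(\hat X)L_1(\hat X)Q^Tu=Q^TF(X)L_1(X)u,$$

and $F(X)L_1(X)u$ lies in $U$. Applying (3.1) to $L_1^T$ and $L_0$, we find $S(\hat X)Q^Tu=Q^TS(X)u$. Hence $S(\hat X)=Q^TS(X)Q\succeq0$. □

THEOREM 3.3. *There is an $N$, computable from the shape of $T$ and of the hypotheses and independent of their numerical coefficients, such that the following hold.*

(a) *For every $X\in\mathcal C$ and $z\in\mathbb C$, some compression $\hat X\in\mathcal C_N$ of $X$ satisfies $\sigma_{\min}(zI-T(\hat X))\le\sigma_{\min}(zI-T(X))$.*

(b) *The norms $\|T(X)\|$ are bounded on $\mathcal C$. The set $\Omega$ is the union of the spectra over $\mathcal C_N$. It is compact and semialgebraic, and has finitely many connected components.*

(c) *If $\|T(X)\|\le R$ on $\mathcal C$, then for all $X\in\mathcal C$ and $z\notin\Omega$,*

$$\|(zI-T(X))^{-1}\|\le\frac{(R+|z|)^{N-1}}{\operatorname{dist}(z,\Omega)^N}.\tag{3.3}$$

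*Proof.* Let $v$ be a complex unit vector. The real and imaginary parts of the components of $\mathcal W(T,v)$ span subspaces whose total dimension is bounded in terms of $T$ alone. Enlarge them by Lemma 3.2. The compression $\hat X$ belongs to $\mathcal C_N$ for an $N$ as described, so $T$ is defined at $\hat X$. By Lemma 3.1, $Q^Tv$ is a unit vector and

$$\|(zI-T(\hat X))Q^Tv\|=\|(zI-T(X))v\|\qquad\text{for all }z.\tag{3.4}$$

Choosing $v$ to minimize the right-hand side proves (a). It follows that $\Omega$ is the union of the spectra over $\mathcal C_N$. Taking $z=0$ and a maximizing $v$ shows that $\|T\|$ has the same supremum on $\mathcal C$ as on $\mathcal C_N$.

For fixed dimensions, the hypotheses (H1) define a closed set. The matrices in the hypotheses of level $j$ depend continuously on $X$ on the closed set defined by the preceding hypotheses. By induction, $\mathcal C_N$ is a finite union of closed bounded sets. These sets are semialgebraic, and $T$ is continuous and semialgebraic on them. Thus $\|T\|$ is bounded and $\Omega$ is compact. By the Tarski–Seidenberg theorem $\Omega$ is semialgebraic, and semialgebraic sets have finitely many components [1]. This proves (b).

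If $T(\hat X)$ has order $\hat n\le N$, then

$$\operatorname{dist}(z,\Omega)^{\hat n}\le|\det(zI-T(\hat X))|\le\sigma_{\min}(zI-T(\hat X))\,(R+|z|)^{\hat n-1}.$$

Since $\operatorname{dist}(z,\Omega)\le R+|z|$, this and (a) give (c). □

By (a), for every $\varepsilon>0$ the union of the $\varepsilon$-pseudospectra over the whole class equals the union over $\mathcal C_N$.

**4. The GMRES method.** We compare $E_k(\Omega)$ with

$$w_k=\sup_{X\in\mathcal C}\ \max_{\|r_0\|=1}\ \min_\phi\|\phi(T(X))r_0\|\qquad\text{and}\qquad\bar w_k=\inf_\phi\ \sup_{X\in\mathcal C}\|\phi(T(X))\|,$$

where $r_0$ is real, $\phi\in\mathbb P_k$ and $\phi(0)=1$. The first quantity is the worst relative GMRES residual. In the second, one polynomial must serve all problems. Clearly $w_k\le\bar w_k\le1$.

We recall some facts on a compact set $\Sigma$ [8, 20]. The limit $\rho(\Sigma)=\lim E_k(\Sigma)^{1/k}$ exists. If $0$ does not lie in the unbounded component of $\mathbb C\setminus\Sigma$, then $E_k(\Sigma)=1$ for all $k$. Otherwise $\rho(\Sigma)=e^{-g(0)}<1$, where $g$ is the Green function of that component with pole at infinity; for sets of capacity zero, $\rho(\Sigma)=0$.

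We also use Pommerenke's inequality $\|q'\|_\Sigma\le ek^2\|q\|_\Sigma/(2\operatorname{cap}\Sigma)$, valid for $q\in\mathbb P_k$ on a continuum [24]. The capacity of a continuum is at least a quarter of its diameter. So if every component of $\Sigma$ has diameter at least $\delta>0$, then

$$\|q'\|_\Sigma\le\frac{2ek^2}{\delta}\|q\|_\Sigma.\tag{4.1}$$

LEMMA 4.1. *Let $\Sigma\subset\{|z|\le R\}$ be compact, with all components of diameter at least $\delta>0$. Let $Z$ be a matrix and $\omega$ a polynomial such that $\omega(z)(zI-Z)^{-1}$ extends analytically to $\mathbb C\setminus\Sigma$, with norm at most $K(R+|z|)^{N-1}\operatorname{dist}(z,\Sigma)^{-N}$ for $|z|\le2R$. Then for $k\ge1$ and $q\in\mathbb P_k$,*

$$\|\omega(Z)q(Z)\|\le K\left(\frac{50Rk^2}{\delta}\right)^{N+1}\|q\|_\Sigma.$$

*Proof.* Put $h=\delta/(20k^2)\le R/10$. In a square grid of width $h$, let $\mathcal D$ be the union of the closed squares that meet $\{\operatorname{dist}(z,\Sigma)\le h\}$. On $\partial\mathcal D$ we have $h\le\operatorname{dist}(z,\Sigma)\le(1+\sqrt2)h$. The set $\mathcal D$ lies in $\{|z|\le5R/4\}$, so counting squares shows that $\partial\mathcal D$ has length at most $25\pi R^2/(4h)$.

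Taylor expansion about the nearest point of $\Sigma$, with (4.1) applied repeatedly, gives

$$|q(z)|\le\exp\big(2e(1+\sqrt2)/20\big)\|q\|_\Sigma\le2\|q\|_\Sigma,\qquad z\in\partial\mathcal D.$$

In Cauchy's formula for $\omega(Z)q(Z)$, the integrand $q(z)\omega(z)(zI-Z)^{-1}$ is analytic outside $\Sigma$. We may therefore replace a large circle by $\partial\mathcal D$, and obtain

$$\|\omega(Z)q(Z)\|\le\frac{25R^2}{8h}\cdot2\|q\|_\Sigma\cdot\frac{K(9R/4)^{N-1}}{h^N}\le K\left(\frac{5R}{2h}\right)^{N+1}\|q\|_\Sigma.\qquad\square$$

The lower bound adapts the argument known for normal matrices [10]. It uses only that $\mathcal C$ is closed under direct sums and that $\mathcal C_N$ is compact and nonempty.

LEMMA 4.2. *For every $k$ there are a member of $\mathcal C_{(k+1)N}$ and a unit vector $r_0$ for which the $k$th GMRES residual has norm*

$$\mu_k=\min_\phi\max_{X\in\mathcal C_N}\|\phi(T(X))\|.$$

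*Proof.* The number $\mu_k^2$ is the minimum, over a $k$-dimensional affine space, of the maximum of the convex quadratics $\phi\mapsto\|\phi(T(X))v\|^2$. These are indexed by the compact set of pairs with $X\in\mathcal C_N$ and $v$ a real unit vector.

At a minimizer $\phi_*$, zero lies in the convex hull of the gradients of the active quadratics. By Carathéodory's theorem there are active pairs $(X^{(i)},v_i)$, $i=0,\dots,k$, and weights $\theta_i\ge0$ with sum one, such that $\phi_*$ minimizes $\sum_i\theta_i\|\phi(T(X^{(i)}))v_i\|^2$. The minimum is $\mu_k^2$. Take the direct sum of the $X^{(i)}$, and let $r_0$ have the parts $\sqrt{\theta_i}\,v_i$. □

We can now prove the main result.

THEOREM 4.3. *Let $T$ be a block formula defined on a standard class $\mathcal C$, and let $N$ be as in Theorem 3.3.*

(a) *If $\Omega$ is infinite, there are constants $c$ and $\nu$, depending only on $\mathcal C$ and $T$, such that*

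$$E_k(\Omega)\le w_k\le\bar w_k\le c\,k^\nu E_k(\Omega)\qquad\text{for all }k\ge1.$$

(b) *If $\Omega$ is finite and $0\notin\Omega$, then $\bar w_k=0$ for $k\ge N|\Omega|$.*

(c) *If $0$ is not in the unbounded component of $\mathbb C\setminus\Omega$, then for every $k$ there are a member of size at most $(k+1)N$ and a starting residual for which GMRES makes no progress in $k$ steps.*

*In all cases $\lim w_k^{1/k}=\lim\bar w_k^{1/k}=\rho(\Omega)$.*

*Proof.* The norm of a matrix bounds its spectral radius, so Theorem 3.3(b) gives $\mu_k\ge E_k(\Omega)$. Lemma 4.2 then proves (c) and the lower bound in (a). If $0\in\Omega$, all quantities equal one. Assume from now on that $0\notin\Omega$.

Write $\Omega=\Lambda\cup\Omega'$, where $\Lambda$ is the finite set of isolated points and $\Omega'$ is the union of the remaining components. Put

$$\omega(z)=\prod_{\lambda\in\Lambda}(1-z/\lambda)^N,\qquad d=N|\Lambda|.$$

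This is a real polynomial of degree $d$ with $\omega(0)=1$. By (3.3), the singularities of $\omega(z)(zI-T(X))^{-1}$ at the points of $\Lambda$ are removable. If $\Omega'$ is empty, this function is entire, and Cauchy's formula gives $\omega(T(X))=0$. This proves (b).

Otherwise, the finitely many components of $\Omega'$ have diameter at least some $\delta>0$. On $|z|\le2R$, the function $|\omega(z)|$ is bounded by a constant times $\min\{1,\operatorname{dist}(z,\Lambda)^N\}$. By (3.3), Lemma 4.1 therefore applies with $\Sigma=\Omega'$, $Z=T(X)$ and a constant $K$ independent of $X$. Choosing $q$ optimal on $\Omega'$, we get

$$\bar w_k\le c'k^{2N+2}E_{k-d}(\Omega'),\qquad k>d.\tag{4.2}$$

It remains to remove the delay $d$. If $\phi\in\mathbb P_j$ and $\phi(0)=1$, then $\phi(z)-z\phi'(z)/j$ belongs to $\mathbb P_{j-1}$ and equals one at zero. By (4.1),

$$E_{j-1}(\Omega')\le(1+2eRj/\delta)\,E_j(\Omega').$$

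Using this $d$ times in (4.2), together with $E_k(\Omega')\le E_k(\Omega)$, gives (a) for $k>d$ with $\nu=2N+2+d$. For $k\le d$ it suffices to enlarge $c$, since $E_k(\Omega)>0$. The last assertion follows from (a)–(c). □

In practice one knows an enclosure of $\Omega$, and the constants in the hypotheses may depend on parameters. The following version makes this dependence explicit.

COROLLARY 4.4. *Let $\Sigma\supset\Omega$ be compact and connected, with diameter $\delta>0$. Let $R$ bound both $\|T(X)\|$ on $\mathcal C$ and $|z|$ on $\Sigma$. Then, with an absolute constant $c_0$,*

$$\bar w_k\le c_0\sqrt k\left(\frac{50Rk^2}{\delta}\right)^{N+1}\rho(\Sigma)^k,\qquad k\ge1.$$

*Proof.* By (3.3) and Lemma 4.1 with $\omega=1$ and $K=1$, it suffices to show that

$$E_k(\Sigma)\le c_0\sqrt k\,\rho^k,\qquad\rho=\rho(\Sigma).\tag{4.3}$$

We may assume $\rho<1$. Let $\Phi$ be the exterior conformal map of $\Sigma$ with $\Phi'(\infty)>0$, so that $|\Phi(0)|=1/\rho$. Let $F_k$ be the Faber polynomial, that is, the polynomial part of $\Phi^k$. Kövari and Pommerenke [16] proved that $a=\|F_k\|_\Sigma$ is at most an absolute constant times $\sqrt k$.

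The maximum principle for $F_k-\Phi^k$ gives $|F_k(0)|\ge\rho^{-k}-a-1$. If $\rho^{-k}\ge2(a+1)$, the polynomial $F_k/F_k(0)$ shows that $E_k(\Sigma)\le2a\rho^k$. Otherwise $E_k(\Sigma)\le1<2(a+1)\rho^k$. □

These bounds also apply when GMRES is run in the 2-norm of the unscaled problem. The relative residual is then at most $\kappa_2(D)^{1/2}\bar w_k$, so the choice of norm adds only a term proportional to $\log\kappa_2(D)$ to the iteration bound.

**5. Short-term recurrences and decidability.** In the worst case over a class, the long recurrence of GMRES does not improve the rate.

COROLLARY 5.1. *Let $\rho(\Omega)<\rho'<1$. There are an integer $l$, a number $\eta>0$ and a polynomial $\phi\in\mathbb P_l$ with $\phi(0)=1$ such that*

$$\|\phi(T(X)+\Delta)\|\le(\rho')^{l}\qquad\text{for all }X\in\mathcal C\text{ and }\|\Delta\|\le\eta.$$

*Hence each cycle of restarted GMRES($l$) on $T(X)+\Delta$ reduces the residual at least by the factor $(\rho')^l$. The same holds for the cyclic Richardson iteration whose step lengths are the reciprocals of the zeros of $\phi$.*

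*Proof.* By Theorem 4.3 we can choose $l$ and $\phi$ with $\sup_X\|\phi(T(X))\|<(\rho')^l$. The map $Z\mapsto\phi(Z)$ is Lipschitz continuous on $\|Z\|\le R+1$, with a constant independent of the order of $Z$. This gives $\eta$. □

Whether a preconditioner is robust is on its face a question about matrices of all orders. For standard classes it is a finite question.

COROLLARY 5.2. *There is an algorithm which, given a standard class and a block formula defined on it, both with rational coefficients, decides whether $w_k\to0$.*

*Proof.* By Theorem 4.3, $w_k\to0$ if and only if $0$ lies in the unbounded component of $\mathbb C\setminus\Omega$. Since $N$ is computable, Theorem 3.3(b) describes $\Omega$ by an explicit first-order formula over the reals. Quantifier elimination and cylindrical algebraic decomposition compute the connected components of its complement [1]. □

**6. Indefinite preconditioning and scaling.** We return to (2.1)–(2.2), where $C$ may be nonzero, $B$ may be rank deficient, and the starting residual is arbitrary. For exact Schur complement solves, the advice of [25] is to scale $A$ so that the unit eigenvalue lies within the rest of the spectrum. In the same spirit we assume

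$$0<\alpha\le1\le\beta,\qquad0<\gamma\le1\le\Gamma.\tag{6.1}$$

For inexact solves this normalization is not enough, even for GMRES. The exact condition now follows from an eigenvalue computation.

THEOREM 6.1. *Consider (2.1) on the class (2.2), with constants satisfying (6.1).*

(a) *If $\dfrac2\beta+\dfrac1{\sqrt\Gamma}\le1$, then $w_k=1$ for all $k$.*

(b) *If $\dfrac2\beta+\dfrac1{\sqrt\Gamma}>1$, there are $c_1,c_2>0$, depending only on $\beta,\gamma,\Gamma$, such that for all $k\ge1$*

$$\left(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\right)^k\le w_k\le c_1k^9\exp(-c_2k\sqrt\alpha).$$

*Proof.* Because

$$\Gamma(\beta-2)-\beta-2\sqrt\Gamma=(\sqrt\Gamma+1)\big((\beta-2)\sqrt\Gamma-\beta\big),$$

the condition in (b) is equivalent to

$$\beta-\Gamma(\beta-2)>-2\sqrt\Gamma.\tag{6.2}$$

(a) Take $n=m=1$, $A=a\in[1,\beta]$, $B=\sqrt\Gamma$ and $C=0$. Then $T$ has determinant $\Gamma$ and trace $a-\Gamma(a-2)$. The trace is at least $2\sqrt\Gamma$ at $a=1$. It is at most $-2\sqrt\Gamma$ at $a=\beta$, since (6.2) fails. Thus $\Omega$ contains the circle $|z|=\sqrt\Gamma$, and Theorem 4.3(c) applies.

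(b) The members $A=aI_2$, $B=[0;1]$, $C=0$ show that $[\alpha,\beta]\subset\Omega$, which gives the lower bound. For the upper bound, all constants below depend only on $\beta,\gamma,\Gamma$. In the first two steps we also allow $\alpha=0$. The factorization

$$P=\begin{bmatrix}I&0\\B^T&I\end{bmatrix}\begin{bmatrix}I&0\\0&-I\end{bmatrix}\begin{bmatrix}I&B\\0&I\end{bmatrix}$$

shows that $\|P\|$ and $\|P^{-1}\|$ are at most $\pi_0=(1+\sqrt\Gamma)^2$.

*There are no negative eigenvalues.* For $t>0$, the leading block $A+tI$ of $M+tP$ is positive definite. Its Schur complement satisfies

$$t(B^TB-I)-C-(1+t)^2B^T(A+tI)^{-1}B\ \preceq\ \frac{(\beta-2)t-1}{\beta+t}B^TB-tI.$$

If $(\beta-2)t\le1$, the right-hand side is negative definite. Otherwise it is at most

$$-\frac{t^2+(\beta-\Gamma(\beta-2))t+\Gamma}{\beta+t}\,I,$$

which is negative definite by (6.2). So $M+tP$ is nonsingular.

*Small eigenvalues are real and not too small.* Let $Mu=\lambda Pu$ with $u=[x;y]$, $\|u\|=1$ and $|\lambda|\le1$. Multiplying by $[x;-y]^*$ and taking real parts gives

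$$x^*Ax+y^*Cy\le\pi_0|\lambda|.\tag{6.3}$$

Hence $\|Ax\|^2\le\beta\pi_0|\lambda|$, and the first block row gives $\|By\|=O(|\lambda|^{1/2})$. It follows that $\gamma\|y\|^2\le\|By\|^2+y^*Cy=O(|\lambda|)$. Therefore

$$u^*Pu=\|x+By\|^2-\|y\|^2=1+O(|\lambda|^{1/2}).$$

So there is an $\epsilon_0>0$ such that $|\lambda|<\epsilon_0$ implies $u^*Pu>0$ and $\|x\|^2\ge1/2$. Then $\lambda=u^*Mu/u^*Pu$ is real. By the first step and (6.3), $\lambda\ge\alpha/(2\pi_0)$.

*An enclosure.* The eigenvalues of modulus at least $\epsilon_0$ for the class with $\alpha=0$ form a compact set, by Theorem 3.3(b). This set misses $(-\infty,0]$, so it lies in the interior of a sector

$$\mathcal S=\{\epsilon_1\le|z|\le R_1,\ |\arg z|\le\pi-\theta\}$$

with $\epsilon_1,\theta>0$ and $R_1\ge\epsilon_0$. Put $\Sigma_*=[0,R_1]\cup\mathcal S$ and $\tau=c\alpha$. If $c>0$ is small enough, then $\tau\le\epsilon_1/4$ and $\Omega\subset\Sigma:=\tau+\Sigma_*$ for all $\alpha\in(0,1]$.

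Let $g_*$ be the Green function of the exterior of $\Sigma_*$. The slit disc $\{|z|<\epsilon_1\}\setminus[0,\epsilon_1)$ belongs to this exterior, being joined to infinity along the negative axis. Hence $\zeta\mapsto g_*(-\zeta^2)$ is positive and harmonic in the disc $|\zeta-a|<a$, where $a=\sqrt{\epsilon_1}/2$. Harnack's inequality gives $g_*(-\tau)\ge g_*(-a^2)\sqrt\tau/(2a)$. Thus

$$\rho(\Sigma)=e^{-g_*(-\tau)}\le\exp(-c_2\sqrt\alpha).$$

Corollary 4.4 now yields (b) with some power of $k$.

*The power of $k$.* For this formula a smaller compression is available. Given a complex vector $v\ne0$, write $u=P^{-1}v=[x;y]$. Let $U_2$ be a complex line containing $y$. Let $U_1$ be a complex subspace of dimension one or two containing $x$ and $BU_2$. The compressed blocks satisfy the Hermitian version of (2.2), and $\hat M=Q^*MQ$, $\hat P=Q^*PQ$.

The matrix $\hat T=\hat M\hat P^{-1}$ has order at most three. Its real form comes from a member of the class, so its eigenvalues lie in $\Omega$ and $\|\hat T\|\le R$. Moreover,

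$$\|(zI-T)v\|\ge\|(zI-\hat T)\hat PQ^*u\|\ge\pi_0^{-2}\,\sigma_{\min}(zI-\hat T)\,\|v\|.$$

Hence (3.3) holds with $N=3$ and an additional factor $\pi_0^2$. Lemma 4.1 contributes $k^8$, and (4.3) contributes $\sqrt k$. □

For fixed $\beta,\gamma,\Gamma$ as in (b), GMRES reaches a tolerance $\varepsilon<1$ in $O(\alpha^{-1/2}\log(2/(\alpha\varepsilon)))$ steps. The square root dependence in [25] thus survives a Schur complement approximation of fixed quality. The condition holds whenever $\beta\le2$ or $\Gamma=1$. It already fails for $\beta=\Gamma=4$, where GMRES can stagnate for any prescribed number of steps although both blocks are approximated within a factor of four.

**7. Limits of the theory.** We first show that the power of $k$ in Theorem 4.3 cannot be omitted, and that its exponent must depend on the formula.

PROPOSITION 7.1. *For every $j\ge1$ there are a standard class and a block formula with $\Omega=[\alpha,\beta]\subset(0,\infty)$ and $w_k\ge c\,k^jE_k(\Omega)$ for some $c>0$ and all $k\ge1$.*

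*Proof.* Let $0<\alpha<\beta$ and $\alpha I\preceq A\preceq\beta I$. Let $T$ be block bidiagonal, with $j+1$ diagonal blocks $A$ and identities above them. For scalar $A=\lambda$, the numbers $\phi^{(i)}(\lambda)/i!$ with $i\le j$ are entries of $\phi(T)$. By Lemma 4.2 there is a $\phi\in\mathbb P_k$ with $\phi(0)=1$ for which all of them are bounded by $w_k$ on $[\alpha,\beta]$.

On $[0,\alpha]$ the Green function is $g(t)=\operatorname{arccosh}\frac{\alpha+\beta-2t}{\beta-\alpha}$. It is concave, so $g(t)\le g(0)+g'(0)t$ with $g'(0)<0$. The extremal property of Chebyshev polynomials gives $|\phi^{(j)}(t)|\le j!\,w_ke^{kg(t)}$ there. Taylor's formula about $\alpha$ yields

$$1=\phi(0)\le w_k\Big(\sum_{i<j}\alpha^i+j\int_0^\alpha t^{j-1}e^{kg(t)}\,dt\Big)\le c'w_k\,k^{-j}e^{kg(0)}.$$

Since $E_k([\alpha,\beta])\le2e^{-kg(0)}$, the claim follows. □

Some restriction on the hypotheses is also necessary. By a *polynomial class* we mean a bounded class defined by finitely many conditions $S(X)\succeq0$, where $S$ is any block formula without inverses. Polynomial equations are included.

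PROPOSITION 7.2. (a) *There are a polynomial class and an affine formula with $\Omega=\{1\}$ and $w_k\ge\sqrt3/2$ for all $k$.*

(b) *No algorithm decides whether $w_k\to0$ for polynomial classes and block formulas with rational coefficients.*

*Proof.* (a) We represent complex matrices by their real forms. Let $\xi=(3+4i)/5$, which is not a root of unity. Impose $V^*V=I$, $\|Y\|\le1$ and $VY=\xi YV$, and put $T=I+2Y$. The finite spectrum of $Y$ is invariant under multiplication by $\xi$. So $Y$ is nilpotent and $\Omega=\{1\}$.

The class contains the downward shift $Y$ of any order $n$, with $V=\operatorname{diag}(\xi,\dots,\xi^n)$. For $k<n$, the entries of $\phi(T)e_1$ are the coefficients of $\psi(z)=\phi(1+2z)$. Since $\psi(-1/2)=1$, the Cauchy–Schwarz inequality gives $\|\phi(T)e_1\|\ge\sqrt3/2$.

(b) It is undecidable whether a finitely presented group has a nontrivial finite quotient [6]. Given a presentation, take as blocks orthogonal matrices $V_i$ that satisfy its relations, and a matrix $Y$ with $\|Y\|\le1$. Put

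$$H=\sum_i(V_i-I)^T(V_i-I),\qquad K=\begin{bmatrix}0&HY\\-Y^TH&0\end{bmatrix},\qquad T=\big((I-K)(I+K)^{-1}\big)^2.$$

Finitely generated linear groups are residually finite [19]. So if there is no nontrivial finite quotient, then always $V_i=I$ and $T=I$.

Otherwise take the regular representation of such a quotient. Then $H$ has an eigenvalue $\mu\ge2$. For $Y=tI$ with $0\le t\le1$, the eigenvalues $\exp(\pm4i\arctan(t\mu))$ of $T$ fill the unit circle. Lemma 4.2 gives $w_k=1$ for all $k$. □

An asymptotic upper bound does survive for polynomial classes, if the eigenvalue enclosure does not rely on finite dimension. This is the usual situation for enclosures derived from Rayleigh quotients. We may take $T$ free of inverses, since uniformly bounded inverses can be added to the blocks. The proof uses Berberian's device for turning approximate eigenvectors into eigenvectors [3].

PROPOSITION 7.3. *Let $T$ be a block formula without inverses on a polynomial class. Suppose that the eigenvalues of $T(X)$ lie in a compact set $\Sigma$ for every tuple $X$ of bounded Hilbert space operators satisfying the hypotheses. Then $\limsup\bar w_k^{1/k}\le\rho(\Sigma)$.*

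*Proof.* We claim that the resolvents are uniformly bounded on every compact set disjoint from $\Sigma$. If not, there are members $X^{(i)}$, points $z_i\to z\notin\Sigma$ and unit vectors $v_i$ with $(z_iI-T(X^{(i)}))v_i\to0$.

Fix a free ultrafilter on the indices $i$. For each of the $s$ spaces, equip the bounded sequences of vectors with the limit of the inner products along the ultrafilter, factor out the null sequences, and complete. The blocks act termwise as bounded operators, compatibly with sums, products and transposes. They therefore satisfy the hypotheses. The sequence $(v_i)$ defines a unit eigenvector with eigenvalue $z$, a contradiction.

Cauchy's formula now gives, for every $\eta>0$, a constant $c_\eta$ such that $\|\phi(T(X))\|\le c_\eta\|\phi\|_{\Sigma_\eta}$ for all $X$ and $\phi$, where $\Sigma_\eta$ is the closed $\eta$-neighborhood of $\Sigma$. Apply this to the powers of a polynomial $\psi$ that attains $E_l(\Sigma)$. We get $\limsup\bar w_k^{1/k}\le\|\psi\|_{\Sigma_\eta}^{1/l}$. Let $\eta\to0$ and then $l\to\infty$. □

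**8. Conclusions.** For a preconditioned matrix given by a block formula on a standard class, the set of eigenvalues occurring in the class determines the worst-case rate of GMRES. That set is already produced by problems of bounded size. Eigenvalue enclosures for such classes can therefore be read as convergence theorems, with no information on eigenvectors or fields of values, and restarted iterations approach the same rate. For the inexact indefinite preconditioner under (2.2) and (6.1), convergence is independent of the dimension exactly when $2/\beta+1/\sqrt\Gamma>1$.

The results concern the worst case over a class, and an individual problem may converge faster. The general exponent $\nu$ is large, so the bounds describe rates and growth of iteration counts rather than the first few steps. We have not determined the smallest admissible exponent for a given preconditioner; by Proposition 7.1, no single exponent serves all of them.
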